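# How wide must a meta-learned representation be? Exact thresholds for local search

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning trains a representation on earlier tasks and then fits a linear head to a few examples of a new task. The representation is usually much wider than the number of examples. We determine how much width makes the first phase succeed by local search. We consider linear regression tasks with $m$ samples each and a representation of width $R$ trained by marginal likelihood. The task distribution, feature distribution and dimension are arbitrary. We prove that once $R$ is a large constant multiple of $m$, every local minimum is good: on most few-shot problems, it nearly matches the best representation of any width, linear or not, using a constant factor more shots. For noiseless interpolation, we compute exactly the probability with which the worst local minimum fails against the best $n$-shot representation. This probability is below one if and only if $R>\max\{2m+2,\,1+m(m+1)/(m-n)\}$. In contrast, the few-shot risk itself can have arbitrarily bad local minima however large $R$ is. Finally, we give an end-to-end guarantee whose number of tasks depends on neither the width nor the dimension.

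## 1. Introduction

A learning problem with very few labels can often be solved by drawing on related problems. Meta-learning does this in two phases (Baxter, 2000). In the representation learning phase, $T$ earlier tasks with $m$ samples each are used to choose a matrix $\Lambda\in\mathbb R^{R\times d}$. In the few-shot phase, a linear head is fitted to the features $\Lambda x$ of $n$ examples from a new task.

Sun et al. (2021) point out that both phases are usually overparameterized, with $R\gg n$ and $Tm\ll Rd$. For Gaussian features, they derive the asymptotically optimal representation, show that it can be wide, and construct it from a moment estimate of the task covariance.

In practice, features are not Gaussian, and the representation is trained by descending a non-convex loss. A standard choice is the marginal likelihood of the linear head (Perrone et al., 2018; Patacchiola et al., 2020). For a task with features $X\in\mathbb R^{m\times d}$ and labels $y\in\mathbb R^m$, this loss is

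$$
\log\det M+y^\top M^{-1}y,\qquad M=X\Lambda^\top\Lambda X^\top+\lambda I_m, \tag{1.1}
$$

where $\lambda\ge0$ is the ridge parameter of the head. Two questions arise.

**Q1:** How large must $R$ be for every local minimum to be a near-optimal representation?

**Q2:** Does such a guarantee survive when $Tm\ll Rd$?

**Contributions:** We show that the required width is set by the number of samples per task. It does not depend on the dimension, the rank of the task covariance, or any condition number.

- **Representation learning.** If $R>2m+2$, the standardized prediction errors at every local minimum are close to white, with defect at most $(2m+2)/(R-2m-2)$. The threshold $2m+2$ is exact. If all tasks share one feature distribution, a bound already holds just above the interpolation threshold $R=m$ (Theorem 1).

- **Few-shot learning.** Width $O(n/(\epsilon^2\delta))$ suffices for every local minimum, given fewer than $3n$ shots, to be within a factor $1+\epsilon$ of the best $n$-shot representation with probability $1-\delta$. Width $O(n^2/(\epsilon\delta))$ suffices with no extra shots (Theorem 2 and Corollary 1). An exact formula for the worst local minimum shows that both bounds have the right dependence on $n$ and $\delta$ (Theorem 3). This answers **Q1**.

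- **End-to-end guarantee.** The conclusions extend to all approximate second-order stationary points of the empirical loss with weight decay. The number of tasks needed is polynomial in $m$ and a signal-to-noise ratio (Theorem 4). This answers **Q2**.

**Notation:** We write $[k]=\{1,\dots,k\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Our $T,m,n$ are the $n_{\rm task},n_{\rm spt},n_{\rm fs}$ of Sun et al. We assume $m\ge2$.

### 1.1. Prior Art

Statistical rates for a shared subspace are well understood (Tripuraneni et al., 2021; Niu et al., 2024). Sun et al. (2021) and Jin et al. (2024) allow a general task covariance and estimate it by moment methods. Njaradi et al. (2026) study the best size of a pretrained representation. Our subject is the landscape at a given width, and we do not claim better statistical rates than these works.

For non-convex training, Tripuraneni et al. (2021) show that the local minima of a factored least-squares loss are good when features are isotropic and the width equals the task rank. Collins et al. (2022) and Ding et al. (2026) analyze first-order methods for low-rank tasks. Yüksel et al. (2024) allow excess width, but assume standard Gaussian features and a task covariance that is isotropic on its range. They leave general feature distributions open for their algorithm. Our results make none of these assumptions. If $X$ is the same for all tasks, (1.1) reduces to probabilistic PCA (Tipping & Bishop, 1999). The difficulty comes from $X$ varying with the task.

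The closest techniques come from overparameterized low-rank optimization. Mei et al. (2017) test the Hessian in a random direction to show that rank-$R$ local optima of certain semidefinite programs are $O(1/R)$-optimal. McRae (2025a;b) proves related inequalities for semidefinite matrix sensing with convex scalar losses. Zhang (2022) gives sharp rank thresholds for strongly convex objectives in terms of the condition number. We borrow the random-direction test from this literature. Unlike those objectives, (1.1) is non-convex even in $\Lambda^\top\Lambda$. Its invariance under linear recombination of the samples is what lets us remove all conditioning parameters. Our second-derivative calculation is akin to those used for matrix shrinkage by Efron & Morris (1976).

## 2. Problem Setup

**Definition 1 (Tasks and data).** A task consists of $X\in\mathbb R^{m\times d}$, with exchangeable rows $x_1,\dots,x_m$, and labels $y=X\beta+\varepsilon$. The vector $\beta$ is independent of $X$, with $\mathbb E\beta\beta^\top=\Sigma$. Given $(X,\beta)$, the noise has mean zero and covariance $\sigma^2I$, where $\sigma\ge0$. Thus

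$$
C:=\mathbb E[yy^\top\mid X]=X\Sigma X^\top+\sigma^2I.
$$

Exchangeability allows each task to have its own feature distribution. The Gaussian model of Sun et al. is a special case.

**Definition 2 (Representation learning).** Let

$$
f(\Lambda,\lambda)=\log\det M+\operatorname{tr}(M^{-1}C),\qquad \mathcal L(\Lambda,\lambda)=\mathbb E f(\Lambda,\lambda),
$$

with $f=+\infty$ when $M$ is singular. A *local minimum* is a point of $\mathbb R^{R\times d}\times[0,\infty)$ at which both terms of $f$ are integrable and which has a neighborhood containing no point of smaller loss. We also allow the *interpolating case*, in which $\sigma=0$ and $\lambda$ is frozen at $0$.

**Definition 3 (Few-shot learning).** On a new task, the head with $k<m$ shots is

$$
\hat\alpha_k=\arg\min_\alpha\sum_{j\le k}(y_j-\alpha^\top\Lambda x_j)^2+\lambda\|\alpha\|^2.
$$

For $\lambda=0$ we take the least norm solution. With $x_m$ as the query, define

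$$
\mathrm{risk}_k=\mathbb E\big[(y_m-\hat\alpha_k^\top\Lambda x_m)^2\mid X\big],\qquad
\mathrm{opt}_k=\min_{c\in\mathbb R^k}\mathbb E\Big[\Big(y_m-\sum_{j\le k}c_jy_j\Big)^2\,\Big|\,X\Big].
$$

A ridge or least norm head is linear in the labels, whatever feature map it uses. Hence $\mathrm{opt}_k$ is a lower bound on the risk of every representation, of any width, linear or not. It is attained by $(\Lambda,\lambda)=(\Sigma^{1/2},\sigma^2)$. For centered Gaussian tasks and Gaussian noise, it is the Bayes risk.

**Definition 4 (Defect).** Let $M=LL^\top$ be the Cholesky factorization. Set

$$
W=L^{-1}CL^{-\top},\qquad \mathcal E=\frac1m\,\mathbb E\|W-I\|_F^2.
$$

The $k$th entry of $L^{-1}y$ is the error made in predicting $y_k$ from the earlier samples, divided by the model's own error bar. So $\mathcal E$ measures how far these standardized errors are from being white.

## 3. Main Results

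We analyze the following procedure.

> **Algorithm 1: Meta-learning by local search**
>
> **Require:** training tasks, a width $R$, and the examples of a new task.
>
> **Representation learning:** find any local minimum of the average of (1.1).
>
> **Few-shot learning:** fit the head of Definition 3.
>
> **Return:** the predictor $x\mapsto\hat\alpha_k^\top\Lambda x$.

Sections 3.1 and 3.2 treat the population loss. Section 3.3 treats finitely many tasks.

### 3.1. Representation learning

**Theorem 1.** *Let data be generated as in Definition 1.*

*(a) If $R>2m+2$, every local minimum satisfies*

$$
\mathcal E\le\frac{2m+2}{R-2m-2}.
$$

*(b) If $m\le R\le2m+2$, there are problems with local minima of arbitrarily large $\mathcal E$.*

*(c) Suppose $x_1,\dots,x_m$ are i.i.d. with $\mathbb E\|x_1\|^4<\infty$, and $R>m+4\sqrt m+2$. Then every local minimum with $\lambda>0$ satisfies*

$$
\mathcal E\le\frac{2m+2}{R-m-4\sqrt m-2}.
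$$

The proof adds a small independent $\mathcal N(0,\Sigma)$ vector to each row of $\Lambda$. Each of the $R$ rows moves $M$ toward $C$. The fluctuation this creates has a cost that involves only the $m$ samples of a task. When $R$ is large compared with $m$, the gain exceeds the cost unless $\mathcal E$ is small.

### 3.2. Few-shot learning

#### 3.2.1. Every local minimum is near-optimal

A small defect gives a multiplicative guarantee, which remains meaningful however small the optimal risk is. The probabilities below are over the features of the new task.

**Theorem 2.** *Let $(\Lambda,\lambda)$ be any point with $M\succ0$ almost surely, and let $0<\epsilon\le1$.*

*(a) With the same number of shots,*

$$
\mathbb P\big(\mathrm{risk}_k>(1+\epsilon)\,\mathrm{opt}_k\text{ for some }k<m\big)\le\frac{2m\,\mathcal E}{\epsilon}.
$$

*(b) If $n,\ell\ge1$ and $n+2\ell\le m$, then*

$$
\mathbb P\Big(\frac1\ell\sum_{k=n+\ell}^{n+2\ell-1}\mathrm{risk}_k>(1+\epsilon)\,\mathrm{opt}_n\Big)\le\frac{41\,m\,\mathcal E}{\ell\,\epsilon^2}.
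$$

By convexity, the average in (b) bounds the risk of the averaged head $\ell^{-1}\sum_k\hat\alpha_k$. Substituting Theorem 1(a) gives the following.

**Corollary 1.** *There is an absolute constant $c$ such that the following hold for all $\epsilon,\delta\in(0,1]$, every problem in Definition 1, and every local minimum.*

*(i) If $m=3n$ and $R\ge cn/(\epsilon^2\delta)$, the averaged head with $\ell=n$ has risk at most $(1+\epsilon)\,\mathrm{opt}_n$ with probability at least $1-\delta$.*

*(ii) If $m=n+1$ and $R\ge cn^2/(\epsilon\delta)$, then $\mathrm{risk}_n\le(1+\epsilon)\,\mathrm{opt}_n$ with probability at least $1-\delta$.*

**Remark 1 (Nonlinear representations).** Consider $\phi(x)=\Lambda x+\Lambda'\psi_\theta(x)$, where $\psi_\theta$ is any network. A local minimum in all parameters is also a local minimum with $\theta$ frozen. Theorem 1(a) and Corollary 1 therefore apply, with features $(x,\psi_\theta(x))$ and task vector $(\beta,0)$.

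#### 3.2.2. The worst local minimum

In the interpolating case, we can compute the worst case exactly. For $1\le n<m\le R$, define

$$
p(R,m,n)=\lim_{K\to\infty}\ \sup\ \mathbb P\big(\mathrm{risk}_{m-1}>K\,\mathrm{opt}_n\big).
$$

The supremum is over all dimensions, all noiseless problems and all local minima. Thus $p$ is the largest fraction of few-shot problems on which a local minimum can lose an unbounded factor to the best $n$-shot representation.

**Theorem 3.** *Let*

$$
R_*=\max\Big\{2m+2,\ 1+\frac{m(m+1)}{m-n}\Big\}.
$$

*If $R\le R_*$, then $p(R,m,n)=1$. If $R>R_*$, then*

$$
p(R,m,n)=\frac{m(m+1)(R-m-n-2)}{(m-n)(R-m-1)(R-m-2)}<1. \tag{3.1}
$$

*The lower bound uses $d=R+m$ and Gaussian features with a task-dependent covariance. In these examples, an exactly optimal representation of width $m$ exists.*

The failures are therefore caused by the landscape, since the width is sufficient to express the optimum. For large $R$, (3.1) is of order $m^2/((m-n)R)$. This matches both parts of Theorem 2 for constant $\epsilon$ and $\ell\asymp m-n$. In particular, competing with no extra shots ($n=m-1$) requires $R>m^2+m+1$. Appendix B.3 shows that the lower bound also holds when $\lambda$ is trained.

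#### 3.2.3. Training on the few-shot risk

One could instead minimize the few-shot risk directly, as in episodic training (Bertinetto et al., 2019). With the least norm head, this is the objective that defines the optimal representation in Sun et al. (2021). For this objective, no width depending only on $n$ is enough.

**Proposition 1.** *Let $n\ge1$, $R\ge2$ and $0<\delta<1/4$. There is a noiseless problem with $d=R+1$ and $\operatorname{rank}\Sigma=1$ with the following property. For the least norm head, $\Lambda\mapsto\mathbb E\,\mathrm{risk}_n$ has a local minimum of value at least $\frac12(1-1/R)^n$, while a rank-one representation has value at most $\delta$.*

### 3.3. End-to-end guarantee

Suppose that $\sigma>0$ and a bound $b\ge\operatorname{tr}\Sigma$, $b>0$, are known. Set $\lambda=\sigma^2$. Given $T$ independent tasks, we train on

$$
\hat{\mathcal L}(\Lambda)=\frac1T\sum_{i=1}^T\big[\log\det M_i+y_i^\top M_i^{-1}y_i\big]+\mu\|\Lambda\|_F^2.
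$$

Call $\Lambda$ *approximately stationary* if $\|\nabla\hat{\mathcal L}(\Lambda)\|_F\le\mu\sqrt b$ and $\nabla^2\hat{\mathcal L}(\Lambda)\succeq-\mu I$. Every local minimum qualifies, and perturbed gradient descent is designed to find such points (Jin et al., 2017). Define

$$
\zeta=1+\frac{\|y\|^2}{\sigma^2},\qquad \chi=m+\frac{b\|X\|_F^2}{\sigma^2},\qquad \mathcal M=(\mathbb E\,\zeta^2\chi^4)^{1/2}.
$$

**Theorem 4.** *Let $\mathcal M<\infty$, $R\ge8(m+1)$, $0<\delta<1$ and $\mu=100\mathcal M/(b\sqrt{\delta T})$. With probability at least $1-\delta$, every approximately stationary point satisfies*

$$
\mathcal E\le\frac{8(m+1)}R+\frac{400\,\mathcal M}{m\sqrt{\delta T}}.
$$

*Theorem 2 then applies with this bound.*

**Example 1.** In the Gaussian model with feature covariance $\Sigma_X$, we have $\mathcal M=O\big(m^3(1+b\operatorname{tr}\Sigma_X/\sigma^2)^3\big)$. For bounded $b\operatorname{tr}\Sigma_X/\sigma^2$, the required sample size stays fixed as $R$ and $d$ grow. So $Tm\ll Rd$ and $n\ll R$ can hold together. We have not optimized the polynomial.

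## 4. Numerical Illustration

Table 1 evaluates Theorem 3 for tasks with ten samples. The entries are values of the exact formula.

| Width $R$ | 23 | 32 | 64 | 512 | 2048 |
|---|---|---|---|---|---|
| $n=5$ ($R_*=23$) | 1 | 0.786 | 0.375 | 0.043 | 0.011 |
| $n=9$ ($R_*=111$) | 1 | 1 | 1 | 0.216 | 0.054 |

*Table 1. The worst-case failure probability $p(R,10,n)$.*

## 5. Conclusion

Overparameterization relative to the number of samples per task makes every local minimum of the marginal likelihood a good few-shot representation. This holds for arbitrary task and feature distributions. In the interpolating case, we determined the threshold and the worst-case failure probability exactly.

Our analysis covers the squared loss and tasks that are independent of their features. It leaves open the exact failure probability under label noise, and whether the width in Theorem 1(c) is necessary.

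## Organization of the appendix

- **Representation learning.** Section A derives two conditions satisfied by every local minimum and proves Theorem 1(a) and (c).
- **Few-shot learning.** Section B proves Theorem 2, Theorem 3, Theorem 1(b) and Proposition 1.
- **Finitely many tasks.** Section C proves Theorem 4.

## A. Analysis of local minima

### A.1. A random perturbation

Let $G\in\mathbb R^{R\times d}$ have i.i.d. standard normal entries. Fix $X$ and a point with $M\succ0$. Let $\mathcal D$ be the mean over $G$ of the coefficient of $t^2$ in

$$
f(\Lambda+tG\Sigma^{1/2},\ \lambda+t^2R\sigma^2).
$$

**Lemma 1.** *We have*

$$
\mathcal D\le R\operatorname{tr}W-(R-m-2)\operatorname{tr}W^2+(\operatorname{tr}W)^2. \tag{A.1}
$$

*If $\lambda=\sigma=0$, then with $N=R-m-1$,*

$$
\mathcal D=N\operatorname{tr}W-(N-1)\operatorname{tr}W^2+(\operatorname{tr}W)^2. \tag{A.2}
$$

**Proof.** Replacing $M$ by $L(I+E)L^\top$, with $E$ symmetric, changes $f$ by

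$$
\operatorname{tr}\big((I-W)E\big)+\operatorname{tr}\big((W-\tfrac12I)E^2\big)+O(\|E\|^3). \tag{A.3}
$$

Define

$$
A=L^{-1}X\Lambda^\top,\quad B=L^{-1}X\Sigma^{1/2}G^\top,\quad H=AA^\top,\quad S=L^{-1}X\Sigma X^\top L^{-\top}.
$$

Then $0\preceq H\preceq I$ and $0\preceq S\preceq W$, and the $R$ columns of $B$ are i.i.d. $\mathcal N(0,S)$. The perturbation corresponds to

$$
E=t(AB^\top+BA^\top)+t^2(BB^\top+R\sigma^2L^{-1}L^{-\top}).
$$

The second bracket has mean $RW$. For the first bracket,

$$
\mathbb E\,AB^\top BA^\top=(\operatorname{tr}S)H,\qquad
\mathbb E\,BA^\top AB^\top=(\operatorname{tr}H)S,\qquad
\mathbb E\,AB^\top AB^\top=HS.
$$

Therefore

$$
\mathbb E(AB^\top+BA^\top)^2=\Gamma(H,S):=(\operatorname{tr}S)H+(\operatorname{tr}H)S+HS+SH,
$$

and

$$
\mathcal D=R\operatorname{tr}(W-W^2)+\operatorname{tr}\big((W-\tfrac12I)\Gamma(H,S)\big).
$$

The map $\Gamma$ is bilinear. It is positive semidefinite on every pair of positive semidefinite arguments, because it is then the mean of a square as above. Writing $\Gamma(I,W)-\Gamma(H,S)=\Gamma(I-H,W)+\Gamma(H,W-S)$ gives

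$$
0\preceq\Gamma(H,S)\preceq\Gamma(I,W)=(m+2)W+(\operatorname{tr}W)I. \tag{A.4}
$$

Dropping the term $-\frac12\operatorname{tr}\Gamma(H,S)$ and applying (A.4) proves (A.1). If $\lambda=\sigma=0$, then $H=I$ and $S=W$, and substitution gives (A.2). ∎

**Lemma 2.** *Every local minimum satisfies $\mathbb E\operatorname{tr}W=m$. If $R>2m+2$, it also satisfies $\mathbb E\mathcal D\ge0$.*

**Proof.** Up to an additive constant, $\mathcal L(\sqrt c\Lambda,c\lambda)=m\log c+c^{-1}\mathbb E\operatorname{tr}W$. Its derivative at $c=1$ vanishes, which proves the first claim.

We have assumed no moments of $X$, so for the second claim we avoid differentiating under the expectation. Since $(\operatorname{tr}W)^2\le m\operatorname{tr}W^2$ and $R\ge2m+3$, (A.1) gives

$$
\mathcal D\le R\operatorname{tr}W-\operatorname{tr}W^2\le c_0:=mR^2/4 \tag{A.5}
$$

at every point with $M\succ0$.

Let $U_s$ be a standard Brownian motion in $\mathbb R^{R\times d}$, independent of $X$. Set $\Lambda_s=\Lambda+U_s\Sigma^{1/2}$ and $\lambda_s=\lambda+R\sigma^2s$, and write $M_s,f_s,\mathcal D_s$ for the values along this path. By Itô's formula, the drift of $f_s$ is $\mathcal D_s$. Let $\tau$ be the first time that $\|U_s\|_F^2+s=\rho$. We choose $\rho\in(0,1/2]$ so small that, until $\tau$, the path stays in the neighborhood where $(\Lambda,\lambda)$ is minimal.

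For $s\le\tau$ we have $X\Sigma^{1/2}U_s^\top U_s\Sigma^{1/2}X^\top\preceq C/2$, and hence $M\preceq2M_s+C$. Whenever $M_s\succ0$, this gives

$$
\kappa:=\log\det(M/2)\le\log\det M_s+\tfrac12\operatorname{tr}(M_s^{-1}C).
$$

It follows that $f_s\ge\kappa$, and $\kappa$ is integrable. It also follows that $f_s\ge2\kappa-\log\det M_s$, so $M_s$ cannot approach a singular matrix while $f_s$ stays bounded.

Fix $X$, and let $\tau_j$ be the first time that $f_s\ge j$. The derivatives of $f$ are bounded up to time $\tau\wedge\tau_j$. Dynkin's formula gives

$$
\mathbb E_Uf_{t\wedge\tau\wedge\tau_j}=f_0+\mathbb E_U\int_0^{t\wedge\tau\wedge\tau_j}\mathcal D_s\,ds\le f_0+c_0t.
$$

Since $f_s\ge\kappa$, we get $\mathbb P_U(\tau_j\le t\wedge\tau)\to0$ as $j\to\infty$. Fatou's lemma on the left, and monotone convergence for $c_0-\mathcal D_s$ on the right, yield

$$
\mathbb E_Uf_{t\wedge\tau}\le f_0+\mathbb E_U\int_0^{t\wedge\tau}\mathcal D_s\,ds.
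$$

Now average over $X$. The bounds $f_s\ge\kappa$ and (A.5) allow us to exchange the expectations. Local minimality then gives

$$
\mathbb E\Big[\frac1t\int_0^{t\wedge\tau}\mathcal D_s\,ds\Big]\ge0.
$$

The bracket is at most $c_0$ and tends to $\mathcal D$ almost surely as $t\downarrow0$. The reverse Fatou lemma gives $\mathbb E\mathcal D\ge0$. ∎

### A.2. Proof of Theorem 1(a) and (c)

Since $\mathbb E\operatorname{tr}W=m$, we have $\mathbb E\operatorname{tr}W^2=m(1+\mathcal E)$.

**Part (a).** Lemmas 1 and 2, with $(\operatorname{tr}W)^2\le m\operatorname{tr}W^2$, give

$$
0\le Rm-(R-2m-2)\,m(1+\mathcal E).
$$

This rearranges to the claim.

**Part (c).** Near a point with $\lambda>0$, the first two derivatives of $f$ are bounded by a constant times $1+\|X\|^4$. This follows from (A.3), because $\|A\|\le1$ and $\|L^{-1}\|\le\lambda^{-1/2}$. So we may differentiate under the expectation, and $\mathbb E\mathcal D\ge0$ holds for every $R$. Also $\mathcal E<\infty$. Now (A.1) gives

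$$
(R-m-2)\,m\mathcal E\le2m(m+1)+\operatorname{Var}(\operatorname{tr}W). \tag{A.6}
$$

Let $a_k=(\mathbb E(W_{kk}-1)^2)^{1/2}$, so that $\sum_ka_k^2\le m\mathcal E$. Since $L$ is triangular,

$$
g_j:=\sum_{k\le j}W_{kk}=\operatorname{tr}(M_{[j]}^{-1}C_{[j]}),
$$

where $M_{[j]}$ and $C_{[j]}$ are the leading $j\times j$ blocks. Thus $g_j$ is a symmetric function of $x_1,\dots,x_j$.

For a function $g$ of independent variables, the Efron–Stein inequality states that $\operatorname{Var}g\le\sum_i\mathbb E(g-g^{(i)})^2$ whenever $g^{(i)}$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Take $g^{(j)}=g_{j-1}+1$ and use symmetry. This gives $\operatorname{Var}g_j\le ja_j^2$.

Let $r=\lceil\sqrt m\rceil$. Among the last $r$ indices, choose $j$ with $a_j^2\le m\mathcal E/r$. Then

$$
\sqrt{\operatorname{Var}(\operatorname{tr}W)}\le\sqrt j\,a_j+\sum_{k>j}a_k\le\big(\sqrt{m/r}+\sqrt{r-1}\big)\sqrt{m\mathcal E}\le2m^{1/4}\sqrt{m\mathcal E}.
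$$

Substituting into (A.6) proves (c). ∎

## B. Analysis of few-shot risk

For a positive semidefinite matrix $P$, a set $\mathcal S\subset[m]$ and an index $i\notin\mathcal S$, write

$$
P(i\mid\mathcal S)=\min\{a^\top Pa:\ a_i=1,\ \operatorname{supp}a\subseteq\mathcal S\cup\{i\}\}.
$$

This quantity decreases as $\mathcal S$ grows, and $\mathrm{opt}_k=C(m\mid[k])$.

Let $v_k=M(m\mid[k])$, with minimizer $a$. By the kernel form of ridge regression, the error of the $k$-shot head is $a^\top y$, so $\mathrm{risk}_k=a^\top Ca$. Row $k+1$ of $L^{-1}$ is the minimizer for $M(k+1\mid[k])$, divided by the square root of that minimum. Exchangeability therefore gives

$$
\mathrm{risk}_k/v_k\ \overset{d}{=}\ W_{k+1,k+1}. \tag{B.1}
$$

Let $w_1\le\dots\le w_m$ be the eigenvalues of $W$. The next lemma shows that if the model's error bar is too large at many points, then $W$ has many small eigenvalues.

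**Lemma 3.** *For disjoint sets $\mathcal S,J\subseteq[m]$,*

$$
\sum_{j\le|J|}\sqrt{w_j}\le\sum_{i\in J}\sqrt{\frac{C(i\mid\mathcal S)}{M(i\mid(\mathcal S\cup J)\setminus\{i\})}}.
$$

**Proof.** Let $F$ have as columns the minimizers for $C(i\mid\mathcal S)$, $i\in J$. Its rows indexed by $J$ form the identity, so it has full column rank. Put $C'=F^\top CF$ and $M'=F^\top MF$. Then $C'_{ii}=C(i\mid\mathcal S)$, and

$$
1/(M'^{-1})_{ii}=\min_{c_i=1}(Fc)^\top M(Fc)\ge M(i\mid(\mathcal S\cup J)\setminus\{i\}).
$$

Let $w'_j$ be the increasing eigenvalues of $M'^{-1}C'$. The Courant–Fischer theorem, applied to $a^\top Ca/a^\top Ma$ on the range of $F$, gives $w'_j\ge w_j$. Expanding a product into rank-one terms,

$$
\sum_j\sqrt{w'_j}=\|C'^{1/2}M'^{-1/2}\|_*\le\sum_{i\in J}\|C'^{1/2}e_i\|\,\|M'^{-1/2}e_i\|=\sum_{i\in J}\sqrt{C'_{ii}(M'^{-1})_{ii}}.\qquad∎
$$

### B.1. Proof of Theorem 2

**Part (a).** Suppose $\eta=\|W-I\|<1$. Restrict $M$ and $C$ to $[k]\cup\{m\}$, and form $W'$ as in Definition 4. By Courant–Fischer, its eigenvalues lie in $[1-\eta,1+\eta]$. With $e$ the last coordinate vector,

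$$
e^\top W'e=\mathrm{risk}_k/v_k,\qquad e^\top W'^{-1}e=v_k/\mathrm{opt}_k.
$$

For a matrix with spectrum in $[a,a']\subset(0,\infty)$, Kantorovich's inequality bounds the product of these two quantities by $(a+a')^2/(4aa')$. Hence $\mathrm{risk}_k\le\mathrm{opt}_k/(1-\eta^2)$ for all $k$.

The event in (a) therefore forces $\|W-I\|_F^2>\epsilon/(1+\epsilon)\ge\epsilon/2$. Markov's inequality completes the proof.

**Part (b).** Let $\gamma=(1+\epsilon)^{1/3}$. By concavity in $\epsilon\in[0,1]$, we have $\gamma-1\ge\epsilon/4$ and $1-1/\gamma\ge\epsilon/5$.

Let $\bar q$ be the average of $\mathrm{risk}_k/v_k$ over $n+\ell\le k<n+2\ell$. Since $v_k$ decreases in $k$, the average risk is at most $\bar q\,v_{n+\ell-1}$. By (B.1) and Jensen's inequality, $\mathbb E(\bar q-1)^2\le m\mathcal E/\ell$. Thus

$$
\mathbb P(\bar q>\gamma)\le\frac{16m\mathcal E}{\ell\epsilon^2}.
$$

Next, define

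$$
J=\big\{i\in\{n+1,\dots,n+\ell\}:\ M(i\mid[n+\ell]\setminus\{i\})>\gamma^2C(i\mid[n])\big\}.
$$

Lemma 3 with $\mathcal S=[n]$ gives $\sum_{j\le|J|}\sqrt{w_j}\le|J|/\gamma$. Since $1-\sqrt w\le|1-w|$,

$$
|J|(1-1/\gamma)\le\sum_{j\le|J|}|1-w_j|\le\sqrt{|J|}\,\|W-I\|_F.
$$

So $|J|\le25\|W-I\|_F^2/\epsilon^2$. By exchangeability,

$$
\mathbb P(v_{n+\ell-1}>\gamma^2\mathrm{opt}_n)=\frac{\mathbb E|J|}\ell\le\frac{25m\mathcal E}{\ell\epsilon^2}.
$$

Outside these two events, the average risk is at most $\gamma^3\mathrm{opt}_n$. ∎

### B.2. Upper bound in Theorem 3

Assume $R>2m+2$, since otherwise the claimed upper bound is $1$. Let $N=R-m-1$ and $g(r)=r/(N-1-r)$. The function $g$ is positive, increasing and convex on $[n,m]$. Define

$$
p_0=\frac{g(m)-m/N}{g(m)-g(n)}=\frac{m(m+1)(N-1-n)}{(m-n)N(N-1)}. \tag{B.2}
$$

This is the expression in (3.1). Its denominator minus its numerator equals

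$$
(N-m-1)\big((m-n)N-m(n+1)\big).
$$

Hence $p_0<1$ exactly when $R>R_*$. We show that $p(R,m,n)\le p_0$.

Fix a local minimum, and put $\eta=K^{-1/2}$. Define

$$
J=\{i>n:\ C(i\mid[n])<\eta\,M(i\mid[m]\setminus\{i\})\}.
$$

If $\mathrm{risk}_{m-1}>K\,\mathrm{opt}_n$, then $W_{mm}>1/\eta$ or $m\in J$. Since $\mathbb EW_{mm}\le m$, Markov's inequality and exchangeability give

$$
\mathbb P(\mathrm{risk}_{m-1}>K\,\mathrm{opt}_n)\le m\eta+\frac{\mathbb E|J|}{m-n}. \tag{B.3}
$$

Let $u=\operatorname{tr}W$ and $r=m-|J|\in[n,m]$. By Lemma 3, the smallest $|J|$ eigenvalues of $W$ sum to at most $m^2\eta$. Applying Cauchy–Schwarz to the other $r$ eigenvalues,

$$
\operatorname{tr}W^2\ge\frac{\max\{u-m^2\eta,0\}^2}{r}\ge\frac{u^2}r-2m^2\eta u.
$$

Lemma 2 and (A.2) state that $\mathbb Eu=m$ and $\mathbb E[(N-1)\operatorname{tr}W^2-u^2]\le Nm$. Therefore

$$
\mathbb E[u^2/g(r)]\le Nm(1+2m^2\eta).
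$$

Cauchy–Schwarz gives $m^2\le\mathbb E[g(r)]\,\mathbb E[u^2/g(r)]$. Combining this with the convexity of $g$,

$$
\frac{m}{N(1+2m^2\eta)}\le\mathbb Eg(r)\le g(m)-\frac{\mathbb E|J|}{m-n}\big(g(m)-g(n)\big).
$$

Insert the resulting bound on $\mathbb E|J|$ into (B.3). The bound depends only on $R,m,n,\eta$, and it tends to $p_0$ as $\eta\to0$. ∎

### B.3. Lower bound in Theorem 3, and Theorem 1(b)

We first show that the two conditions of Lemma 2 are essentially the only constraints on the spectrum of $W$ at a local minimum.

**Lemma 4.** *Let $R\ge m$ and $N=R-m-1$. Let $\Omega$ be a bounded random positive semidefinite $m\times m$ matrix with*

$$
\mathbb E\operatorname{tr}\Omega=m,\qquad \Delta:=\mathbb E\big[N\operatorname{tr}\Omega-(N-1)\operatorname{tr}\Omega^2+(\operatorname{tr}\Omega)^2\big]>0.
$$

*Let $U$ be a uniformly random $m\times R$ matrix with orthonormal rows, $V$ a uniformly random orthogonal $m\times m$ matrix, and $Q$ a standard Gaussian $m\times m$ matrix, with $\Omega,U,V,Q$ independent. Set*

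$$
X=Q\,[\,U,\ \Omega^{1/2}V\,],\qquad \Sigma=\operatorname{diag}(0_R,I_m).
$$

*Then $\Lambda_0=[I_R,0]$ is a local minimum in the interpolating case, and there $W$ has the same eigenvalues as $\Omega$.*

Given $(\Omega,U,V)$, the rows of $X$ are i.i.d. Gaussian, as stated in Theorem 3.

**Proof.** At $\Lambda_0$ we have $M=QQ^\top$ and $C=Q\Omega Q^\top$, which gives the claim about $W$. The factor $Q$ changes the loss only by the finite constant $\mathbb E\log\det QQ^\top$, so we may take $Q=I$. The loss is then smooth near $\Lambda_0$.

The loss is invariant under left multiplication of $\Lambda$ by orthogonal matrices. By polar decomposition, it suffices to consider $\Lambda=[I+E_1,\ E_2^\top]$ with $E_1$ symmetric. Then $X\Lambda^\top=U+B$, where $B=UE_1+\Omega^{1/2}VE_2$. Put $D=UB^\top+BU^\top$.

By (A.3), the linear term of the loss is

$$
\mathbb E\operatorname{tr}((I-\Omega)D)=\frac{2\operatorname{tr}E_1}{R}\,\mathbb E\operatorname{tr}(I-\Omega)=0.
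$$

The quadratic term is

$$
q(E_1,E_2)=\mathbb E\operatorname{tr}((I-\Omega)BB^\top)+\mathbb E\operatorname{tr}((\Omega-\tfrac12I)D^2).
$$

The symmetry $V\mapsto-V$ removes the cross terms, so $q(E_1,E_2)=q(E_1,0)+q(0,E_2)$.

If $E_2=0$, then $BB^\top$ and $D^2$ are independent of $\Omega$, and their means are multiples of $I$. Hence

$$
q(E_1,0)=\tfrac12\,\mathbb E\|2UE_1U^\top\|_F^2,
$$

which is positive for symmetric $E_1\ne0$.

The form $q(0,\cdot)$ is invariant under left and right orthogonal transformations of $E_2$, so it is a multiple of $\|E_2\|_F^2$. Its mean over standard Gaussian $E_2$ is $\Delta$, by (A.2). Thus $q(0,E_2)=\Delta\|E_2\|_F^2/(mR)$, and $q$ is positive definite. ∎

We apply the lemma to two types of task. For $p\in(0,1)$, let

$$
\Omega=\begin{cases}(u_n/n)\operatorname{diag}(I_n,0)&\text{with probability }p,\\[2pt](u_m/m)\,I_m&\text{with probability }1-p,\end{cases}
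$$

where $u_n,u_m>0$ and $pu_n+(1-p)u_m=m$. Then

$$
\Delta=Nm-p\,\frac{N-1-n}{n}\,u_n^2-(1-p)\,\frac{N-1-m}{m}\,u_m^2.
$$

On tasks of the first type, $y$ lies in the span of the first $n$ columns of $Q$. The leading $n\times n$ block of $Q$ is almost surely invertible, so $\mathrm{opt}_n=0$. For each $k<m$, the head built on $\Lambda_0$ has $\mathrm{risk}_k=\|\Omega^{1/2}Q^\top a\|^2$. Here $Q^\top a$ is the component of the last row of $Q$ orthogonal to the first $k$ rows. Its direction is uniform, so $\mathrm{risk}_k>0$ almost surely. The failure probability is therefore at least $p$ for every $K$. It remains to make $\Delta$ positive.

**Case $R>2m+2$.** Take any $p<\min\{1,p_0\}$. By (B.2), $\bar g:=pg(n)+(1-p)g(m)>m/N$. Set $u_r=mg(r)/\bar g$ for $r\in\{n,m\}$. Then $\Delta=Nm-m^2/\bar g>0$.

**Case $m\le R\le2m+2$.** Set $u_n=1-p$ and $u_m=m/(1-p)-p$, and let $p\uparrow1$. If $R<2m+2$, then $\Delta\to+\infty$. If $R=2m+2$, then $\Delta\to m(m+1)$. So $\Delta>0$ for all $p$ close to $1$. Moreover,

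$$
\mathcal E\ge(1-p)(u_m/m-1)^2\to\infty.
$$

In both cases, the representation that keeps the last $m$ coordinates has $M=C$, so its least norm head attains $\mathrm{opt}_k$ for every $k$. This proves Theorem 3, and Theorem 1(b) in the interpolating case.

**Trained $\lambda$.** Replace $Q$ by $cO$, where $O$ is uniformly random orthogonal, $c=1$ on the first type and $c=2$ on the second. The rows remain exchangeable, and the arguments above are unchanged. The loss is now smooth in $(\Lambda,\lambda)$ near $(\Lambda_0,0)$. Since $u_n<m$,

$$
\partial_\lambda\mathcal L(\Lambda_0,0)=\mathbb E[c^{-2}(m-\operatorname{tr}\Omega)]=\tfrac34\,p\,(m-u_n)>0.
$$

So $(\Lambda_0,0)$ is also a local minimum over $\lambda\ge0$. ∎

### B.4. Proof of Proposition 1

Let $d=R+1$ and $\Sigma=e_de_d^\top$, and let $\omega>0$ be large. The features of a task are i.i.d. from a distribution chosen as follows.

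- With probability $1-\delta$, it is uniform on $\{(e_j,1):j\in[R]\}$.
- With probability $\delta$, it is uniform on $\{(z,1),(\omega z',0)\}$, where $z,z'\in\mathbb R^R$ are a uniformly random orthonormal pair.

The representation that keeps only the last coordinate has risk $0$ on the first type and at most $1$ on the second. Its value is at most $\delta$.

Near $\Lambda_0=[I_R,0]$, the distinct points of a task have linearly independent representations. So the expected risk $\Phi(\Lambda)$ on the first type is continuous there, with $\Phi(\Lambda_0)=(1-1/R)^n$. On the second type, an error occurs only if all $n$ shots equal one point and the query is the other. Hence

$$
\mathbb E\,\mathrm{risk}_n=(1-\delta)\Phi(\Lambda)+\delta\,2^{-n-1}\big(1+\omega^2\Psi(\Lambda)\big),\qquad
\Psi(\Lambda)=\mathbb E\frac{\langle\Lambda(z,1),\Lambda(z',0)\rangle^2}{\|\Lambda(z,1)\|^4}.
$$

The objective is invariant under scaling and left rotation of $\Lambda$. It is therefore enough to find a local minimum among matrices $[\Lambda_1,\xi]$ near $\Lambda_0$ with $\Lambda_1$ symmetric and $\operatorname{tr}\Lambda_1=R$. Let $\mathcal B$ be a small closed ball around $\Lambda_0$ in this affine space.

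Suppose $\Psi$ vanishes at a point of $\mathcal B$. Then $\langle\Lambda_1z+\xi,\Lambda_1z'\rangle=0$ for all orthonormal pairs. Replacing $z$ by $-z$ shows that $\xi=0$ and $z^\top\Lambda_1^2z'=0$. This forces $\Lambda_1=I$. So $\Lambda_0$ is the only zero of $\Psi$ in $\mathcal B$.

Let $\Lambda_\omega$ minimize the objective on $\mathcal B$. Comparison with $\Lambda_0$ gives $\delta2^{-n-1}\omega^2\Psi(\Lambda_\omega)\le1$. By compactness, $\Lambda_\omega\to\Lambda_0$ as $\omega\to\infty$. For large $\omega$, it is an interior point and hence a local minimum. Its value is at least $(1-\delta)\Phi(\Lambda_\omega)$, which eventually exceeds $\frac12(1-1/R)^n$. ∎

## C. Proof of the end-to-end guarantee

Dividing $X$ and $y$ by $\sigma$ changes $\hat{\mathcal L}$ by a constant, so assume $\sigma=1$. For one task, let $\hat W=L^{-1}yy^\top L^{-\top}$ and

$$
h(\Lambda)=\operatorname{tr}\big((\hat W-I)(W-I)\big)-\frac1R\big[(m+2)\operatorname{tr}(\hat WW)+\operatorname{tr}\hat W\operatorname{tr}W\big].
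$$

Let $\bar h(\Lambda)$ be its average over the training tasks.

**Step 1: stationarity makes $\bar h$ small.** Let $Z=G\Sigma^{1/2}/\sqrt R$, so that $\mathbb E\|Z\|_F^2\le b$. Consider the curve $\Lambda_t=(1-t^2/2)\Lambda+tZ$. The coefficient of $t^2$ in $\hat{\mathcal L}(\Lambda_t)$ is

$$
\tfrac12\nabla^2\hat{\mathcal L}[Z,Z]-\tfrac12\langle\nabla\hat{\mathcal L},\Lambda\rangle.
$$

At an approximately stationary point, its mean over $G$ is at least

$$
-\tfrac12\mu b-\tfrac12\mu\sqrt b\,\|\Lambda\|_F\ge-\tfrac34\mu b-\tfrac14\mu\|\Lambda\|_F^2.
$$

We also compute this mean from (A.3), with $\hat W$ in place of $W$. Along the curve, the $t^2$ term of $E$ has mean $S-H=W-I$, and the square of its $t$ term has mean $\Gamma(H,S)/R$. By (A.4), the mean coefficient is at most $-\bar h(\Lambda)+\mu(b-\|\Lambda\|_F^2)$. Therefore

$$
\bar h(\Lambda)\le\tfrac74\mu b-\tfrac34\mu\|\Lambda\|_F^2. \tag{C.1}
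$$

**Step 2: uniform convergence.** With $P=M^{-1}$,

$$
h-m=\Big(1-\frac{m+2}R\Big)y^\top PCPy-y^\top Py-\operatorname{tr}(PC)-\frac{(y^\top Py)\operatorname{tr}(PC)}R.
$$

We have $\|P\|\le1$, $\|y\|^2\le\zeta$ and $\operatorname{tr}C\le\chi$. Also $\|M^{-1}-M'^{-1}\|\le\|M-M'\|_F$ for $M,M'\succeq I$. It follows that $|h-m|\le4\zeta\chi$, and that $h$ is $6\zeta\chi$-Lipschitz in $M$ for the Frobenius norm.

We use the contraction inequality of Maurer (2016). Suppose real functions $\psi_i$ and vector functions $\phi_i$ on a countable set satisfy $\psi_i(s)-\psi_i(s')\le\|\phi_i(s)-\phi_i(s')\|$. Then

$$
\mathbb E\sup_s\sum_i\xi_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_i\langle\Xi_i,\phi_i(s)\rangle,
$$

where the $\xi_i$ and all entries of the $\Xi_i$ are independent random signs. By continuity, this applies to our suprema.

For $j\ge0$, let $\Delta_j$ be the supremum of $\mathbb Eh(\Lambda)-\bar h(\Lambda)$ over $\|\Lambda\|_F^2\le2^jb$. Symmetrization and contraction give

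$$
\mathbb E\Delta_j\le\frac{2\sqrt2}T\,2^jb\ \mathbb E\Big\|\sum_i6\zeta_i\chi_iX_i^\top\Xi_iX_i\Big\|_F\le\frac{17\cdot2^j\mathcal M}{\sqrt T}.
$$

Here we used $\|\Lambda^\top\Lambda\|_F\le\|\Lambda\|_F^2$, $\mathbb E_\Xi\|X^\top\Xi X\|_F^2=\|X\|_F^4$ and $b\|X\|_F^2\le\chi$.

Replacing one task by an independent copy changes $\Delta_j$ by at most $4(\zeta\chi+\zeta'\chi')/T$. The Efron–Stein inequality, in its resampling form, gives $\operatorname{Var}\Delta_j\le32\mathcal M^2/T$. By Chebyshev's inequality,

$$
\mathbb P\Big(\Delta_j>\frac{25\cdot2^j\mathcal M}{\sqrt{\delta T}}\Big)\le\frac{\delta}{2\cdot4^j}.
$$

These probabilities sum to less than $\delta$. Outside their union, $\Delta_j\le2^j\mu b/4$ for all $j$. Choosing the smallest $j$ with $\|\Lambda\|_F^2\le2^jb$, we get, for every $\Lambda$,

$$
\mathbb Eh(\Lambda)-\bar h(\Lambda)\le\tfrac14\mu b+\tfrac12\mu\|\Lambda\|_F^2. \tag{C.2}
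$$

**Step 3: conclusion.** Adding (C.1) and (C.2) gives $\mathbb Eh(\Lambda)\le2\mu b$, where the expectation is over a fresh task. For such a task, $\mathbb E[\hat W\mid X]=W$. Using $\operatorname{tr}W^2\le2m+2\|W-I\|_F^2$ and $R\ge8(m+1)$,

$$
\mathbb Eh(\Lambda)\ge m\mathcal E-\frac{2m+2}R\,\mathbb E\operatorname{tr}W^2\ge\frac{m\mathcal E}2-\frac{4m(m+1)}R.
$$

Hence $\mathcal E\le8(m+1)/R+4\mu b/m$. Substituting the value of $\mu$ proves Theorem 4. ∎
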